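# Hill estimator and extreme quantile estimator for randomly sampled $L^p$-norms: thresholds for the number of points per path

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimation of the extreme value index and extreme quantiles of $\|Y\|_p$, $1\le p<\infty$, from the $k$ largest of $n$ independent paths, each evaluated without noise at $m$ times. We replace the Riemann sum by a randomised approximation whose error is, outside a rare event, a factor independent of the path. Under the usual second-order condition, we give conditions on $m$ under which the resulting Hill and quantile estimators are asymptotically equivalent to those based on the exact norms. If $|Y(t)-Y(s)|\le\|Y\|_p\,\phi(|t-s|)$ for a concave modulus $\phi$, a two-stage design replaces the discretisation error $\phi(1/m)$ by $\phi(1/m)^{(1-\varepsilon)m}$. For an $\eta$-Hölder modulus the threshold is $m\sim\log k/(2\eta\log\log k)$, whereas a fixed grid needs a power of $k$. If $\|Y\|_\infty^p\le K\|Y\|_p^p$, then $8K\log k$ uniform random times suffice, without any continuity. When $k$ is a power of $n$, minimax lower bounds over all sequential designs and all estimators show that the first threshold is sharp including its constant, and the second up to a constant factor for $K\ge 2p+2$.

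**Keywords:** Regular variation, Functional data analysis, Hill estimator, Extreme quantile estimation, Priority sampling, Minimax lower bounds

**AMS subject classification:** 62G32, 60G70, 62R10

## 1. Introduction

In insurance, finance and environmental science, the heavy-tailed quantity of interest is often an aggregate $X=\|Y\|_p$ of a process $Y$ that can be evaluated at only finitely many times. This article asks how many evaluations per path are needed for extreme value inference on $X$ to be as accurate as with fully observed paths.

The question comes from Pere, Avelin, Garino, Ilmonen and Viitasaari [15]. They observe $n$ paths on a grid of $m$ points and assume $|Y(t)-Y(s)|\le V\phi(|t-s|)$ with $V$ heavy-tailed. They show that the Hill estimator based on the $k$ largest Riemann sums keeps its normal limit if

$$\sqrt k\,\phi(1/m)\,\frac{U_V(n)}{U_X(n/k)}\to0,\tag{1}$$

where $U_V$ and $U_X$ are tail quantile functions. The revised version [16] adds Monte Carlo integration, under a condition that forces $m/n\to\infty$ when its variance envelope is comparable to $X$. In both cases the argument makes every approximation error small.

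We show that the errors need not be small on the scale $k^{-1/2}$. By Breiman's lemma [1], a light-tailed factor independent of $X$ leaves the extreme value index unchanged and multiplies the tail by a computable constant. Extra randomisation gives the approximation error exactly this form, outside a rare event. The number $m$ then only has to make that event rare enough.

For $p<\infty$, noise-free evaluations and Pareto tails, the outcome is as follows.

| Assumption on the paths | Size of $m$ required by (1) | Threshold for $m$ |
|---|---|---|
| $\eta$-Hölder constant at most a fixed multiple of $X$ | $k^{(\gamma+1/2)/\eta}$ | $(1+o(1))\dfrac{\log k}{2\eta\log\log k}$ |
| $\lVert Y\rVert_\infty^p\le KX^p$ | not applicable | of order $K\log k$ |
| $\eta$-Hölder constant with tail of the order of that of $X$ | $k^{(\gamma+1/2)/\eta}$ | $k^{\gamma/(2\eta+2/p)+o(1)}$ |

The upper bounds use the ordinary Hill estimator and extend to second-order regularly varying tails. The first row uses a two-stage design, and the other two use independent uniform times. The lower bounds are minimax statements for $k=\lfloor n^\nu\rfloor$, and they hold for all sequential designs and all estimators. In them $K\ge2p+2$, and in the last row $\gamma$ is the largest index allowed. For a heavy-tailed multiple of fractional Brownian motion and $p\le2$, we show that $(\log k)^{2+\varepsilon}$ uniform times suffice for every Hurst index. The supremum norm is not covered.

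Regarding related literature, extreme value estimators for interpolated processes are studied in [5], and for estimated principal component scores in [10]. In nested simulation, averaging $m$ inner samples typically leaves a bias of order $1/m$ [9]. Multilevel methods [8] lower the total cost, but their finest level still grows polynomially with the accuracy.

The approximation that we use is not new as a device. It is a truncation of de Haan's spectral representation [3], and it is closely related to min-rank sketches [2], priority sampling [6] and max-stable sketches [18]. Exactness of such truncations under an envelope is used for simulation in [13, 17]. Exponentially accurate simulation of analytic functions of a mean is known from [14]. Our lower bounds use the parity construction of $m$-wise independent bits, in the spirit of moment matching [11, 19]. To our knowledge, the equivalence with the exact-norm estimators and the thresholds above are new.

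Section 2 treats general approximations built from nonnegative unbiased estimates. Section 3 applies them to $L^p$-norms, and Section 4 gives the lower bounds. Proofs are in the appendices.

## 2. General framework

Let $Y$ be a random object and let $X=X(Y)\ge0$ have distribution function $F$. Write $\bar F=1-F$, $U(t)=U_X(t)=F^{\leftarrow}(1-1/t)$ and $x_q=U(1/q)$.

**Definition 1** (Regular variation)**.** *We write $X\in RV_\gamma$, $\gamma>0$, if $U(tx)/U(t)\to x^\gamma$ as $t\to\infty$, for all $x>0$. We write $X\in2RV_{\gamma,\rho}$, $\rho\le0$, if there is a function $A$ of constant sign, with $A(t)\to0$, such that*

$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0.$$

*For $\rho=0$ the last fraction means $\log x$.*

For i.i.d. copies of $X$ with order statistics $X_{1,n}\le\dots\le X_{n,n}$, the Hill estimator and the extreme quantile estimator are

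$$\tilde\gamma_n=\frac1k\sum_{i=0}^{k-1}\log\frac{X_{n-i,n}}{X_{n-k,n}},\qquad \tilde x_q=X_{n-k,n}\,d_n^{\tilde\gamma_n},\qquad d_n=\frac{k}{nq}.$$

Fix $p\in[1,\infty)$. Suppose that $X$ is not observed, but that we can draw variables $W_1,W_2,\dots\ge0$ which, given $Y$, are i.i.d. with

$$\mathbb E[W_j\mid Y]=X^p.$$

Their conditional law may depend on $n$. Let $\tau_1<\tau_2<\cdots$ be the arrival times of an independent Poisson process of rate one, generated by the statistician.

**Definition 2** (Priority approximation)**.** *For integers $1\le r\le m$, let*

$$\hat X=\Big(r\times\text{the $r$th largest of }\ \frac{W_1}{\tau_1},\dots,\frac{W_m}{\tau_m}\Big)^{1/p}.$$

*Let $X^*$ be the same expression with $m=\infty$.*

Put $w_j=W_j/X^p$, with $w_j=1$ if $X=0$. For $K\ge1$ let

$$S_K=\mathbb E\big[w_1\mathbb 1\{w_1>K\}\mid Y\big].$$

**Proposition 1.** *We have $\hat X\le X^*=X\xi$, where $\xi=(r/G)^{1/p}$, and $G$ is independent of $Y$ and has the $\mathrm{Gamma}(r,1)$ distribution. Moreover, for every $K\ge1$,*

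$$\mathbb P(\hat X\ne X^*\mid Y)\le rS_K+\mathbb P\Big(\mathrm{Bin}\big(m,(1-S_K)/K\big)<r\ \Big|\ Y\Big).\tag{2}$$

Let $(X_i,\hat X_i)$, $i=1,\dots,n$, be independent copies of $(X,\hat X)$. Our estimators are

$$\hat\gamma_n=\frac1k\sum_{i=0}^{k-1}\log\frac{\hat X_{n-i,n}}{\hat X_{n-k,n}},\qquad \hat x_q=\frac{\hat X_{n-k,n}}{c_r(\hat\gamma_n)}\,d_n^{\hat\gamma_n}.\tag{3}$$

The correction in $\hat x_q$ is the Breiman constant

$$c_r(g)=\big(\mathbb E\,\xi^{1/g}\big)^g=r^{1/p}\left(\frac{\Gamma(r-1/(pg))}{\Gamma(r)}\right)^{g},$$

with $c_r(g)=1$ if $g\le1/(pr)$.

The numbers $k,m,r,q$ depend on $n$, and limits are taken as $n\to\infty$. Our standing assumption is

$$X\in2RV_{\gamma,\rho},\quad k\to\infty,\quad k/n\to0,\quad\sqrt kA(n/k)\to\lambda\in\mathbb R,\quad r\to\infty.\tag{4}$$

The sequence $r$ may grow arbitrarily slowly.

**Theorem 1.** *Assume (4), put $u=U(n/k)$, and suppose that for some $\beta>0$*

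$$\frac n{\sqrt k}\,\sup_{x\ge1/2}x^\beta\,\mathbb P(\hat X\le ux<X^*)\to0.\tag{5}$$

1. *We have $\sqrt k(\hat\gamma_n-\tilde\gamma_n)\xrightarrow{\mathbb P}0$. Consequently,*
$$\sqrt k(\hat\gamma_n-\gamma)\xrightarrow{d}N\Big(\frac\lambda{1-\rho},\gamma^2\Big).$$

2. *If $d_n\to\infty$, then $\frac{\sqrt k}{\log d_n}\log(\hat x_q/\tilde x_q)\xrightarrow{\mathbb P}0$. If also $\rho<0$ and $\log(nq)=o(\sqrt k)$, then*
$$\frac{\sqrt k}{\log d_n}\Big(\frac{\hat x_q}{x_q}-1\Big)\xrightarrow{d}N\Big(\frac\lambda{1-\rho},\gamma^2\Big).$$

*Under (4), Condition (5) holds whenever, for some $\varepsilon>0$,*

$$\sup_{x>0}\mathbb P(\hat X\ne X^*\mid X>x)=O(k^{-1/2-\varepsilon}).\tag{6}$$

**Remark 1.** The relative error of $\hat X$ is typically of order $r^{-1/2}$, which can be far larger than $k^{-1/2}$. Its size does not enter (5). The theorem asks only that the error be an independent factor for all but about $o(\sqrt k)$ of the extreme observations.

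## 3. Regularly varying $L^p$-norms

Now let $Y$ be a jointly measurable process with paths in $L^p[0,1]$, and let $X=\|Y\|_p$. A *modulus* is a continuous, concave, nondecreasing function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi>0$ elsewhere. We use two designs, each with $m$ evaluations per path and with independent randomisation across paths.

*Uniform design.* Take $W_j=|Y(T_j)|^p$, where the $T_j$ are independent and uniform on $[0,1]$. For $X>0$,

$$S_K=X^{-p}\int_0^1|Y(t)|^p\,\mathbb 1\{|Y(t)|^p>KX^p\}\,dt,$$

which is the share of the integral carried by the peaks of the path.

*Two-stage design.* Fix $\varepsilon\in(0,1)$, and set $\ell=\lceil\varepsilon m/4\rceil$ and $\kappa=k^{-1/((2-\varepsilon)m)}$. Use $\ell$ evaluations to form

$$\bar Y(t)=Y(\lfloor\ell t\rfloor/\ell),\qquad M(t)=|\bar Y(t)|+\kappa\|\bar Y\|_p,\qquad t\in[0,1).$$

Draw $T_1,\dots,T_{m-\ell}$ independently from the density $f=M^p/\|M\|_p^p$, with $f=1$ if $\bar Y=0$. Apply Definition 2 to the $m-\ell$ variables $W_j=|Y(T_j)|^p/f(T_j)$.

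Neither design uses $\gamma$ or $\phi$.

**Theorem 2.** *Let $1\le p<\infty$ and assume (4) for $X=\|Y\|_p$. The conclusions of Theorem 1 hold in each of the following cases.*

1. *The design is uniform. For some $K_n\ge1$ and $\varepsilon>0$,*
$$\sup_{x>0}\mathbb E[S_{K_n}\mid X>x]=O(k^{-1/2-\varepsilon}),\tag{7}$$
*and we have $r\le\log k$ and $m\ge8K_n\log k$. Condition (7) holds in particular if $\|Y\|_\infty^p\le K_n\|Y\|_p^p$ almost surely.*

2. *The design is two-stage with parameter $\varepsilon$. For some modulus $\phi$, almost surely,*
$$|Y(t)-Y(s)|\le\|Y\|_p\,\phi(|t-s|)\quad\text{for all }s,t.\tag{8}$$
*Moreover $r=o(m)$, $m=o(\log k)$ and*
$$\sqrt k\,\phi(1/m)^{(1-\varepsilon)m}\le1.\tag{9}$$

3. *The design is uniform. Almost surely $|Y(t)-Y(s)|\le V\phi(|t-s|)$ for all $s,t$, where $\phi$ is a modulus and $V\in RV_{\gamma'}$. Moreover $r+\log k=o(m)$ and $r^2e_n\to0$, where*
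$$e_n=\frac{\phi(1/m)}{m^{1/p}}\,\frac{U_V(n/\sqrt k)}{U_X(n/k)}.$$

**Remark 2.** Condition (8) is the continuity criterion of [15] with $V=\|Y\|_p$. It holds with $\phi(\delta)=L\delta^\eta$ if the paths lie in a finite-dimensional space of $\eta$-Hölder functions, which need not be known. It also holds for $Y=\mathcal RZ$ if $Z$ has a bounded Hölder constant and a norm bounded away from zero.

The restriction $m=o(\log k)$ costs nothing. The smallest $m$ satisfying (9) tends to infinity and is $o(\log k)$, because $\phi(1/m)\to0$, and further evaluations can be left unused.

In Part 3, a suitable $r$ exists whenever $e_n\to0$ and $\log k=o(m)$. The quantity $e_n$ is smaller than the left-hand side of (1) by the factor $\sqrt k\,m^{1/p}U_V(n)/U_V(n/\sqrt k)$.

The closing example of [15] is a heavy-tailed multiple of an $H$-Hölder Gaussian process. There (1) requires roughly $m\gg k^{(\gamma+1/2)/H}$. Part 1 gives the following instead.

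**Corollary 1.** *Let $Y=\mathcal RZ$, where $\mathcal R\in RV_\gamma$ is positive and $Z$ is an independent centred Gaussian process with continuous paths, not almost surely zero. Let $1\le p<\infty$, assume (4) for $X=\|Y\|_p$, and use the uniform design with $r\le\log k$.*

1. *The conclusions of Theorem 1 hold if $m\ge k^\varepsilon$ for some $\varepsilon>0$.*
2. *If $Z$ is a fractional Brownian motion with Hurst index $H\in(0,1)$, they hold if $m\ge(\log k)^\theta$ for some*
$$\theta>1+\frac{1+2H}{2H+2/p}.$$

## 4. Optimality of the number of points

A *procedure* chooses paths and evaluation times one after another, using all earlier answers and independent randomness. It evaluates each of the $n$ paths at most $m$ times and then returns an estimate.

Fix $0<\gamma_1<\gamma_2$ and $\nu\in(0,1)$, and let $k=\lfloor n^\nu\rfloor$. Let $\mathcal P$ be the set of laws of continuous processes such that

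$$\mathbb P(\|Y\|_p>x)=(\sigma/x)^{1/\gamma},\qquad x\ge3,$$

for some $\gamma\in[\gamma_1,\gamma_2]$ and $\sigma\in[1/2,3]$. The tails are exactly Pareto, so $\tilde\gamma_n-\gamma=O_{\mathbb P}(k^{-1/2})$ uniformly over $\mathcal P$. Any failure to reach this accuracy is therefore caused by the discretisation.

For classes $\mathcal Q_n\subset\mathcal P$, we call $m$ *sufficient* if some procedure satisfies $\sqrt k(\hat\gamma_n-\tilde\gamma_n)\to0$ in probability, uniformly over $\mathcal Q_n$. We call $m$ *insufficient* if there is $\delta>0$ such that every procedure $\check\gamma_n$ satisfies

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal Q_n}P\big(|\check\gamma_n-\gamma|>k^{-1/2+\delta}\big)\ge\frac12.\tag{10}$$

**Theorem 3.** *Let $1\le p<\infty$, $k=\lfloor n^\nu\rfloor$, $m\to\infty$ and $\varepsilon\in(0,1)$.*

1. *Consider the laws in $\mathcal P$ that satisfy (8) for a given modulus $\phi$. Then $m$ is*
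$$\text{sufficient if }\ \sqrt k\,\phi(1/m)^{(1-\varepsilon)m}\le1,\qquad\text{insufficient if }\ \sqrt k\,\phi(1/m)^{(1+\varepsilon)m}\ge1.$$
*In particular, let $\phi(\delta)=L\delta^\eta$ with $\eta\in(0,1]$, and let $m\sim\theta\log k/\log\log k$. Then $m$ is sufficient for $\theta>1/(2\eta)$ and insufficient for $\theta<1/(2\eta)$.*

2. *In the same class, allow only procedures that evaluate all paths at the same $m$ deterministic times. Then $m$ is insufficient if $\sqrt k\,\phi(1/m)^{1+\varepsilon}\ge1$.*

3. *Consider the laws in $\mathcal P$ with $\|Y\|_\infty^p\le K_n\|Y\|_p^p$, where $K_n\ge2p+2$. Then $m$ is sufficient if $m\ge8K_n\log k$ and insufficient if $m\le cK_n\log k$. Here $c>0$ depends only on $p,\gamma_1,\gamma_2,\nu,\varepsilon$. Insufficiency persists under the further restriction*
$$\sup_{x>0}\mathbb P(Y\text{ is not constant}\mid X>x)\le k^{-1/2+\varepsilon}.$$

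4. *Let $\eta\in(0,1]$, and consider the laws in $\mathcal P$ whose $\eta$-Hölder constant $V$ satisfies $\mathbb P(V>v)\le v^{-1/\gamma}$ for all $v>0$. Put $\theta_*=\gamma_2/(2\eta+2/p)$. Then $m$ is sufficient if $m\ge k^\theta$ for some $\theta>\theta_*$, and insufficient if $m\le k^\theta$ for some $\theta<\theta_*$.*

*In every insufficient case, (10) also holds for every quantile estimator $\check x_q$ with $q\le k/n$, when $|\check\gamma_n-\gamma|$ is replaced by $|\log(\check x_q/x_q)|/\log(1/q)$.*

The last statement of Part 3 shows that the exponent $1/2$ in (7) cannot be lowered in the minimax sense.

# Appendices

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and inequalities are asserted for all large $n$.

## A. Proofs of Section 2

*Proof of Proposition 1.* The inequality $\hat X\le X^*$ is clear. Condition on $Y$, and let $\mu$ be the law of $w_1$, which has mean one. The points $(\tau_j,w_j)$ form a Poisson process with intensity $d\tau\,\mu(dw)$. By the mapping theorem, the points $(\tau_j/w_j,w_j)$ with $w_j>0$ form a Poisson process with intensity $dg\;w\,\mu(dw)$.

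Hence the ratios $\tau_j/w_j$, in increasing order, are the arrival times of a Poisson process of rate one, and they carry i.i.d. marks with law $w\,\mu(dw)$. The $r$th smallest ratio $G$ is $\mathrm{Gamma}(r,1)$ whatever the value of $Y$, and $(X^*)^p=rX^p/G$.

If $\hat X\ne X^*$, one of the $r$ smallest ratios has index $j>m$. The probability that one of their $r$ marks exceeds $K$ is at most $rS_K$. If none does, then $G\ge\tau_j/w_j\ge\tau_{m+1}/K$. In that case fewer than $r$ indices $i\le m$ satisfy $\tau_i/\tau_{m+1}<w_i/K$.

The variables $\tau_i/\tau_{m+1}$, $i\le m$, are uniform order statistics, independent of the i.i.d. variables $w_i$. The number of such indices is therefore binomial, with success probability $\int\min(1,w/K)\,\mu(dw)\ge(1-S_K)/K$. This proves (2). $\square$

Write $\alpha=1/\gamma$ and $\zeta=\xi/c_r(\gamma)$. For every real $b$,

$$\mathbb E\,\xi^b=r^{b/p}\,\Gamma(r-b/p)/\Gamma(r)\to1.$$

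Thus $c_r(\gamma)\to1$, $\zeta\to1$ in probability, and each moment of $\zeta$ is eventually bounded. By construction, $\mathbb E\,\zeta^\alpha=1$.

**Lemma 1.** *Assume (4). There is $y_0$ such that, uniformly in $y\ge y_0$, $z>0$ and $x\ge1/2$,*

$$\bar F(y/z)\le C(1+z^{2\alpha})\bar F(y),\qquad n\bar F(ux)\le Ckx^{-\alpha/2},\tag{11}$$

$$n\,\mathbb E\big|\bar F(ux/\zeta)-\zeta^\alpha\bar F(ux)\big|\le o(\sqrt k)\,x^{-\alpha/2}.\tag{12}$$

*For every fixed $t\in\mathbb R$,*

$$n\bar F\big(u(1+t/\sqrt k)\big)=k-\alpha t\sqrt k+o(\sqrt k).\tag{13}$$

*The first inequality in (11) needs only $X\in RV_\gamma$.*

*Proof.* Potter's bounds and $\bar F(u)\sim k/n$ give (11), except for the first inequality when $y/z<y_0$. In that case $z^{2\alpha}\bar F(y)\ge(y/y_0)^{2\alpha}\bar F(y)\ge c$, which suffices.

Put $a(y)=A(1/\bar F(y))$ and

$$R(y,z)=\frac{\bar F(y/z)/\bar F(y)-z^\alpha}{a(y)}.$$

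We use the following standard consequences of the second-order condition; see [4, Theorem 2.3.9], and [4, Theorem B.2.18] applied to $\pm y^\alpha\bar F(y)$. The function $|a|$ is regularly varying with index $\rho\alpha\le0$. As $y\to\infty$, $R(y,z)$ converges, locally uniformly in $z$, to a continuous function that vanishes at $z=1$. For some $b>0$,

$$|R(y,z)|\le C(z^b+z^{-b})\qquad\text{if }y\ge y_0,\ y/z\ge y_0.$$

After increasing $b$, this bound also holds for $y_0\le y<y_0z$, because $1/\bar F$ and $1/|a|$ grow at most polynomially.

The moment bounds on $\zeta$ now give $\sup_{y\ge u/2}\mathbb E|R(y,\zeta)|\to0$. Also $a(u)\sim A(n/k)=O(k^{-1/2})$. Potter's bounds for $\bar F|a|$ then give $n\bar F(ux)|a(ux)|\le C\sqrt k\,x^{-\alpha/2}$, and (12) follows.

Finally, $\bar F(u/z_n)/\bar F(u)=z_n^\alpha+o(k^{-1/2})$ whenever $z_n\to1$. Since $\bar F(u)\le k/n\le\bar F(u(1-1/k))$, we get $n\bar F(u)=k+o(\sqrt k)$, and then (13). $\square$

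*Proof of Theorem 1.* We may assume $\beta\le\alpha/2$. Put $X'=\hat X/c_r(\gamma)$. This rescaling does not change the Hill estimator. Define

$$N_n(x)=\#\{i:X_i>ux\},\qquad N_n'(x)=\#\{i:X_i'>ux\}.$$

*Step 1: exceedance counts.* Since $\zeta$ is independent of $X$ and $\mathbb E\zeta^\alpha=1$, Relation (12) gives

$$n\,|\mathbb P(X\zeta>ux)-\bar F(ux)|\le o(\sqrt k)\,x^{-\beta}.$$

Since $\mathbb E|\zeta^\alpha-1|\to0$, Relations (11) and (12) give

$$n\,\mathbb P\big(\{X\zeta>ux\}\,\triangle\,\{X>ux\}\big)=n\,\mathbb E|\bar F(ux/\zeta)-\bar F(ux)|\le o(k)\,x^{-\beta}.$$

The events $\{X\zeta>ux\}$ and $\{X'>ux\}$ differ by $\{\hat X\le uc_r(\gamma)x<X^*\}$. By (5), both bounds therefore hold for $x\ge2/3$ with $X'$ in place of $X\zeta$. They control the mean and the variance of $N_n'(x)-N_n(x)$, so

$$\mathbb E|N_n'(x)-N_n(x)|\le o(\sqrt k)\,x^{-\beta/2},\qquad\text{uniformly in }x\ge2/3.\tag{14}$$

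*Step 2: the random thresholds.* Let $Z_n=(N_n(1)-k)/\sqrt k$, which is tight by (13). For fixed $t$, the variance of $N_n(1+t/\sqrt k)-N_n(1)$ is $O(\sqrt k)$. Hence (13) gives

$$\frac{N_n(1+t/\sqrt k)-k}{\sqrt k}=Z_n-\alpha t+o_{\mathbb P}(1).$$

By (14), the same expansion holds for $N_n'$, with the same $Z_n$.

Let $L_n=\sqrt k(X'_{n-k,n}/u-1)$. Then $L_n\le t$ if and only if $N_n'(1+t/\sqrt k)\le k$. So for all $t$ and all $\delta>0$,

$$\mathbb P(L_n\le t,\ \gamma Z_n\ge t+\delta)+\mathbb P(L_n>t,\ \gamma Z_n\le t-\delta)\to0.$$

Applying this on a finite grid of values $t$ and using the tightness of $Z_n$, as in [7], gives $L_n=\gamma Z_n+o_{\mathbb P}(1)$. The same argument applies to $X_{n-k,n}$. Both order statistics are thus $u(1+o_{\mathbb P}(1))$, and

$$\log(X'_{n-k,n}/X_{n-k,n})=o_{\mathbb P}(k^{-1/2}).\tag{15}$$

*Step 3: the Hill estimator.* We have $k\hat\gamma_n=\int_{X'_{n-k,n}/u}^\infty N_n'(x)\,dx/x$, and similarly for $\tilde\gamma_n$. With probability tending to one,

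$$k|\hat\gamma_n-\tilde\gamma_n|\le\int_{2/3}^\infty|N_n'(x)-N_n(x)|\,\frac{dx}x+N_n(2/3)\left|\log\frac{X'_{n-k,n}}{X_{n-k,n}}\right|.$$

The right-hand side is $o_{\mathbb P}(\sqrt k)$ by (14), (15) and $N_n(2/3)=O_{\mathbb P}(k)$. Under (4), $\sqrt k(\tilde\gamma_n-\gamma)$ has the stated normal limit [4, Theorem 3.2.5]. This proves Part 1.

*Step 4: the quantile estimator.* By (3),

$$\log\frac{\hat x_q}{\tilde x_q}=\log\frac{X'_{n-k,n}}{X_{n-k,n}}+\log\frac{c_r(\gamma)}{c_r(\hat\gamma_n)}+(\hat\gamma_n-\tilde\gamma_n)\log d_n.$$

The convex functions $b\mapsto\log\mathbb E\xi^b$ tend to zero pointwise, so their derivatives tend to zero locally uniformly. The derivative of $\log c_r$ therefore tends to zero uniformly near $\gamma$. Since $\hat\gamma_n-\gamma=O_{\mathbb P}(k^{-1/2})$, the middle term is $o_{\mathbb P}(k^{-1/2})$. This proves the first claim of Part 2.

Under the additional assumptions, $\tilde x_q$ has the stated limit [4, Theorem 4.3.8] and $\log d_n=o(\sqrt k)$. The second claim follows.

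*Step 5: (6) implies (5).* Let $L=k^{\varepsilon/(4\alpha)}$. Splitting according to whether $\xi\le L$ and using (11), we get for $y\ge u/2$

$$\begin{aligned}\mathbb P(\hat X\le y<X^*)&\le\mathbb P(\hat X\ne X^*,\,X>y/L)+\mathbb E\big[\bar F(y/\xi);\,\xi>L\big]\\&\le C\bar F(y)\Big(k^{-1/2-\varepsilon}L^{2\alpha}+\mathbb E[\xi^{2\alpha};\,\xi>L]\Big).\end{aligned}$$

Every moment of $\xi$ is eventually bounded, so the bracket is $o(k^{-1/2})$. The second inequality in (11) gives (5) with $\beta=\alpha/2$. $\square$

## B. Proofs of Section 3

We use two binomial bounds:

$$\mathbb P(\mathrm{Bin}(m,a)<r)\le2^re^{-ma/2},\qquad\mathbb P(\mathrm{Bin}(m,a)<r)\le2^m(1-a)^{m-r}.\tag{16}$$

The first is Markov's inequality for $2^{-\mathrm{Bin}(m,a)}$. The second is a union bound over sets of $m-r$ failures.

*Proof of Theorem 2. Part 1.* If $S_{K_n}>1/2$, then $rS_{K_n}\ge1$. Otherwise we apply (2) and (16). In both cases

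$$\mathbb P(\hat X\ne X^*\mid Y)\le rS_{K_n}+2^re^{-m/(4K_n)}\le S_{K_n}\log k+1/k.$$

Thus (7) implies (6), with a smaller $\varepsilon$.

*Part 2.* Since $m=o(\log k)$, we have $\kappa\to0$. By (9), $\phi(1/m)\le k^{-1/((2-2\varepsilon)m)}=o(\kappa)$. Concavity gives $\phi(1/\ell)\le(4/\varepsilon)\phi(1/m)\le\kappa/2$.

By (8), $|Y-\bar Y|\le\kappa X/2$, and hence $X/2\le\|\bar Y\|_p\le(1+\kappa)X$. It follows that

$$|Y|\le M,\qquad\|M\|_p\le(1+\kappa)^2X.$$

Therefore $w_j\le K:=(1+\kappa)^{2p}$. Here $S_K=0$ and $1-1/K\le2p\kappa$. By (2) and the second bound in (16), applied with $m-\ell$ variables,

$$\mathbb P(\hat X\ne X^*\mid Y)\le(4p)^m\kappa^{m-\ell-r}=k^{-(1-\varepsilon/4)/(2-\varepsilon)+o(1)}.$$

Since $(1-\varepsilon/4)/(2-\varepsilon)>1/2$, Condition (6) holds.

*Part 3.* Fix $y>0$ and put

$$H=y\,(\tau_{m+1}/r)^{1/p},\qquad\Theta=\int_0^1\min\big(1,|Y(t)|^p/H^p\big)\,dt,\qquad B=\tau_r/\tau_{m+1}.$$

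If $\hat X\le y<X^*$, then $W_j/\tau_j>y^p/r$ holds for fewer than $r$ indices $j\le m$, and for at least one index $j>m$. The latter implies $\|Y\|_\infty>H$.

Given $(Y,V,\tau_{m+1})$, the number of such indices $j\le m$ is $\mathrm{Bin}(m,\Theta)$. The variable $B$ is the $r$th smallest of $m$ uniform variables and is independent of $(Y,V,\tau_{m+1})$. Consequently,

$$\mathbb P(\hat X\le y<X^*)\le\mathbb P(\|Y\|_\infty>H,\ B>\Theta).$$

On the last event, let $\delta=\min(1,2^pB)$ and suppose that $V\phi(\delta)\le H/2$. Then $|Y|>H/2$ on an interval of length $\delta$, so $B>\Theta\ge2^{-p}\delta$. This forces $\delta=1$, $B>2^{-p}$ and $X>H/2$. Hence either $V\phi(\delta)>H/2$, or both $B>2^{-p}$ and $X>H/2$.

By concavity, $\phi(\delta)\le r(1+2^pmB/r)\phi(1/m)$. Set

$$\chi=2\,(1+2^pmB/r)\,(m/\tau_{m+1})^{1/p}.$$

This variable is independent of $(Y,V)$. Each of its moments is eventually bounded, since $\mathbb EB^j\le j!\,(r/m)^j$ and $m\to\infty$. The first alternative implies $V\chi>ym^{1/p}/(r^2\phi(1/m))$. The second implies $B>2^{-p}$ and $X\chi>y$.

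By (16) and $r=o(m)$, we have $\mathbb P(B>2^{-p})\le e^{-cm}$. Using (11) and the Cauchy–Schwarz inequality for the second alternative, we obtain for $y\ge u/2$

$$\mathbb P(\hat X\le y<X^*)\le\mathbb P\Big(V\chi>\frac{y\,m^{1/p}}{r^2\phi(1/m)}\Big)+Ce^{-cm}\bar F(y).\tag{17}$$

For $y=ux$, the level in the first term equals $xU_V(n/\sqrt k)/(r^2e_n)$. By the first inequality in (11), applied to $V$, and Potter's bounds, that term is at most

$$C\,\frac{\sqrt k}n\Big(\frac{r^2e_n}{x}\Big)^{1/(2\gamma')}.$$

Since $r^2e_n\to0$ and $\sqrt k\,e^{-cm}\to0$, Condition (5) follows. $\square$

*Proof of Corollary 1.* Let $\Pi=\|Z\|_\infty^p/\|Z\|_p^p$, so that $S_K\le\mathbb 1\{\Pi>K\}$. By Fernique's theorem, $\|Z\|_\infty$ has all moments. Apply the first inequality in (11) to $\mathcal R$, and then the Cauchy–Schwarz inequality. For large $x$ this gives

$$\mathbb P(\Pi>K,\,X>x)\le C\,\mathbb P(\mathcal R>x)\,\mathbb P(\Pi>K)^{1/2}.$$

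For large $x$ we also have $\mathbb P(X>x)\ge c\,\mathbb P(\mathcal R>x)$, while for bounded $x$ the probability $\mathbb P(X>x)$ is bounded below. Hence

$$\sup_{x>0}\mathbb E[S_K\mid X>x]\le C\,\mathbb P(\Pi>K)^{1/2}.\tag{18}$$

*Part 1.* Consider the Gaussian space $\{\int Zg:g\in L^\infty[0,1]\}$. If it has finite dimension, then $Z$ lies in a finite-dimensional space of continuous functions, and $\Pi$ is bounded. Otherwise it contains $j$ independent standard normal variables for every $j$. Since $|\int Zg|\le\|g\|_\infty\|Z\|_p$, this gives $\mathbb P(\|Z\|_p\le\delta)=O(\delta^j)$.

In both cases $\Pi$ has all moments. By (18), Part 1 of Theorem 2 applies with $K_n=k^{\varepsilon/2}$.

*Part 2.* Let $\eta<H$ and let $V_Z$ be the $\eta$-Hölder constant of $Z$. Fernique's theorem gives $\mathbb P(V_Z>v)\le Ce^{-cv^2}$. The small deviation estimate for fractional Brownian motion [12] gives $\mathbb P(\|Z\|_p\le\delta)\le C\exp(-c\delta^{-1/H})$.

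Averaging over an interval of length $h\le1$ that contains a maximiser of $|Z|$ shows that $\|Z\|_\infty\le h^{-1/p}\|Z\|_p+V_Zh^\eta$. For $K\ge2^p$, take $h=2^p/K$. Then $\Pi>K$ implies $V_Z>cK^{\eta+1/p}\|Z\|_p$. Hence, for every $\delta>0$,

$$\mathbb P(\Pi>K)\le C\exp(-c\delta^{-1/H})+C\exp\big(-c\delta^2K^{2\eta+2/p}\big).$$

Balancing the two terms gives $\mathbb P(\Pi>K)\le C\exp\big(-cK^{(2\eta+2/p)/(1+2H)}\big)$.

Take $K_n=(\log k)^{\theta-1}/8$ and $\eta$ close to $H$. The bound then decays faster than every power of $k$, and (18) gives (7). $\square$

## C. Proofs of Section 4

*Proof of sufficiency in Theorem 3.* Consider any sequence of laws in the relevant classes, so that $\alpha=1/\gamma$ stays in a compact interval. The proofs of $\sqrt k(\hat\gamma_n-\tilde\gamma_n)\to0$ in Theorems 1 and 2 use the law of $X$ only through (11)–(13). We check these relations uniformly over $\mathcal P$.

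We have $\bar F(x)\le(3/x)^\alpha$ for all $x>0$, and $\bar F(y)\ge(2y)^{-\alpha}$ for $y\ge3$. Together with the exact form of the tail, this gives (11) and (13).

The difference in (12) vanishes unless $\zeta>ux/3$, and it is always at most $C\zeta^\alpha\bar F(ux)$. The left-hand side of (12) is thus at most $Ckx^{-\alpha}\,\mathbb E[\zeta^\alpha;\zeta>u/6]$. The last expectation decays faster than every power of $n$, because $u\ge cn^{(1-\nu)\gamma_1}$. So (12) holds.

Sufficiency in Part 1 now follows from Part 2 of Theorem 2, applied with the smallest $m$ that satisfies (9) and with $r=\lceil\log m\rceil$. Sufficiency in Part 3 follows from Part 1 of Theorem 2 with $r=\lfloor\log k\rfloor$.

In Part 4, use the uniform design with $r=\lfloor\log k\rfloor$. The first term of (17) is at most $C(r^2m^{-\eta-1/p})^\alpha\bar F(y)$. This is $o(k^{-1/2})\bar F(y)$, since $\alpha\ge1/\gamma_2$ and $\theta>\theta_*$. Hence (5) holds. $\square$

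All the lower bounds follow from one construction. From now on, fix $\alpha$ with $1/\alpha\in(\gamma_1,\gamma_2)$ and $\alpha/p\notin\mathbb N$. For $\omega\in\{0,1\}^N$ write $|\omega|=\sum_i\omega_i$.

**Lemma 2.** *Let $1\le N=O(\log n)$, $0<h\le1/N$ and $0<\pi\le1$. Let $z_{\omega,J}$ be continuous functions, indexed by $\omega\in\{0,1\}^N$ and by $J$ in a finite set, with*

$$\|z_{\omega,J}\|_p^p=1+h|\omega|.$$

*Draw $J$ uniformly. Independently, draw $\omega$ uniformly either among the vectors with $|\omega|$ even or among those with $|\omega|$ odd. Suppose that, for every deterministic sequential rule making at most $m$ evaluations of $z_{\omega,J}$, the laws of the answers in the two cases are within total variation distance $\Delta=o(1/n)$.*

*Then there are $c_0\in(0,1)$, depending only on $\alpha$ and $p$, and laws $P_0,P_1\in\mathcal P$ with the following properties.*

1. *For every procedure, the total variation distance between the laws of its output under $P_0$ and $P_1$ tends to zero.*

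2. *We have $\gamma(P_0)=1/\alpha$ and*
$$d:=\gamma(P_1)-\gamma(P_0)\ge c\,\pi\,(c_0Nh)^N/\log n.$$
*For $q\le k/n$, we have $\log\big(x_q(P_1)/x_q(P_0)\big)\ge\frac d2\log(1/q)$.*

3. *Under both laws, every path is constant or a positive multiple of some $z_{\omega,J}$, and*
$$\mathbb P(Y\text{ is not constant},\ X>x)\le\pi\min\{1,(2/x)^\alpha\}.$$

*If the assumption on $\Delta$ holds only for one fixed set of times, then Property 1 holds for the procedures that use those times.*

*Proof. Step 1: two laws for the shape.* Let $\mu_0$ and $\mu_1$ be the laws of a function $Z$ that equals $1$ with probability $1-\pi$, and otherwise equals $z_{\omega,J}$, with one parity for each law. Then $1\le\|Z\|_p\le2$. Put

$$M_e(b)=\int\|z\|_p^b\,\mu_e(dz),\qquad D(b)=M_1(b)-M_0(b).$$

Up to sign, $D(b)$ is $\pi2^{1-N}$ times the $N$th forward difference of $x^{b/p}$ at $x=1$ with step $h$. Let $\Sigma$ be a sum of $N$ independent uniform variables on $[0,1]$. The integral formula for finite differences gives

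$$|D(b)|=\pi\,2^{1-N}h^N\prod_{i=0}^{N-1}|b/p-i|\ \ \mathbb E(1+h\Sigma)^{b/p-N}.\tag{19}$$

Label the parities so that $D(\alpha)>0$. We have $|\alpha/p-i|\ge c(i+1)$, $N!\ge(N/e)^N$ and $1\le1+h\Sigma\le2$. Hence (19) yields

$$D(\alpha)\ge\pi(c_0Nh)^N,\qquad|(\log D)'(b)|\le C(1+\log N),\tag{20}$$

where the second bound holds in a fixed neighbourhood of $\alpha$.

*Step 2: two laws for the path.* Let $\mathbb P(R>x)=x^{-\alpha}$ for $x\ge1$. Let $P_0$ be the law of $RZ$, with $Z\sim\mu_0$ independent of $R$. Then $P_0(X>x)=M_0(\alpha)x^{-\alpha}$ for $x\ge2$. So $P_0\in\mathcal P$, with scale $\sigma_0\in[1,2]$. Set

$$\delta=\frac{D(\alpha)}{M_0(\alpha)},\qquad y_n=n^{2/\alpha},\qquad\vartheta=\frac{\log(1+\delta)}{\log y_n},\qquad g(R)=\frac{R^\vartheta-1}\delta.$$

Since $\delta\le2^\alpha$, we have $cD(\alpha)/\log n\le\vartheta\le C/\log n$. Also $0\le g(R)\le1$ for $R\le y_n$.

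Given $R$, assign to $Z$ the signed law $\mu_0+g(R)(\mu_1-\mu_0)$. Let $\tilde P$ be the resulting law of $RZ$, a finite signed measure of total mass one. For $x\ge2$, integrating first over $R$ gives

$$\begin{aligned}\tilde P(X>x)&=M_0(\alpha)x^{-\alpha}+\frac1\delta\Big(\frac\alpha{\alpha-\vartheta}D(\alpha-\vartheta)x^{\vartheta-\alpha}-D(\alpha)x^{-\alpha}\Big)\\&=\frac\alpha{\alpha-\vartheta}\,\frac{D(\alpha-\vartheta)}{D(\alpha)}\,M_0(\alpha)\,x^{-(\alpha-\vartheta)}.\end{aligned}\tag{21}$$

On $\{X\le y_n\}$ we have $R\le y_n$, so $\tilde P$ is nonnegative there. Let $P_1$ agree with $\tilde P$ on this set. On $\{X>y_n\}$, let $P_1$ consist of positive constant paths whose values have the tail (21). Then $P_1$ is a probability measure, and its tail is (21) for all $x\ge2$.

The index of $P_1$ is $1/(\alpha-\vartheta)$, so $d\ge\vartheta/\alpha^2$. By (20), its scale satisfies

$$\log\sigma_1-\log\sigma_0=O(\vartheta\log\log n)=o(1).$$

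Hence $P_1\in\mathcal P$. Since $\log x_q=\log\sigma+\gamma\log(1/q)$ and $\log(1/q)\ge(1-\nu)\log n$, Property 2 follows.

Property 3 holds because $X\le2R$ and, given $R$, a nonconstant shape has probability at most $\pi$.

*Step 3: indistinguishability.* Both laws contain a component of mass $1-2^\alpha n^{-2}$, corresponding to $R\le y_n/2$. On this component $R$ has the same distribution under both laws. Given $R$, the shape has law $\mu_0$ under $P_0$, and a mixture of $\mu_0$ and $\mu_1$ under $P_1$.

Change the laws of the $n$ paths from $P_0$ to $P_1$ one at a time. Condition on the other paths, on the randomness of the procedure, and on the value of $R$ for the current path. The procedure is then a deterministic sequential rule with at most $m$ evaluations of the current shape. Each change therefore moves the law of the output by at most $\Delta+2^\alpha n^{-2}$. Summing over the paths gives Property 1. $\square$

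*Proof of insufficiency in Theorem 3.* By Properties 1 and 2 of Lemma 2, every estimator of $\gamma$ has error at least $d/2$ with probability at least $1/2-o(1)$ under one of the two laws. The same holds for $\log x_q$, with error $\frac d4\log(1/q)$. It thus suffices to find, in each part, two laws in the class with $d\ge k^{-1/2+\delta}$ for some $\delta>0$.

For a partition of $[0,1]$ into equal cells, let $\Lambda_i$ be the symmetric tent function of height one supported on cell $i$.

*Part 1.* Use $N=m+1$ cells. The hypothesis implies $N=O(\log n)$. With no label $J$, put

$$z_\omega=\Big(1+a\sum_{i=1}^N\omega_i\Lambda_i\Big)^{1/p},\qquad a=\phi\Big(\frac1{2N}\Big)\ge\frac{\phi(1/m)}4.$$

Then $h=a/(2N)$. By concavity of $\phi$,

$$|z_\omega(t)-z_\omega(s)|\le a\min(1,2N|t-s|)\le\phi(|t-s|).$$

Since $\|z_\omega\|_p\ge1$, all multiples of $z_\omega$ satisfy (8).

Each evaluation reveals at most one coordinate of $\omega$. Any $N-1$ coordinates are independent fair bits under both parities, so $\Delta=0$. Lemma 2 gives

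$$d\ge\frac{c\,(c_0\phi(1/m)/8)^{m+1}}{\log n}\ge\frac{\phi(1/m)^{(1+\varepsilon/2)m}}{\log n}\ge\frac{k^{-(1+\varepsilon/2)/(2+2\varepsilon)}}{\log n},$$

which is the required bound. The statement for Hölder moduli follows from $m\log(1/\phi(1/m))\sim\eta m\log m$.

*Part 2.* Use $2m$ cells, and choose a set $I$ of $m$ cells with no design point in their interior. Take $N=1$, $a=\phi(1/(4m))$ and

$$z_\omega=\Big(1+\omega a\sum_{i\in I}\Lambda_i\Big)^{1/p}.$$

As before, (8) holds. Here $h=a/4$, and $\Delta=0$ for the given times. Hence $d\ge c\,\phi(1/m)/\log n\ge c\,k^{-1/(2+2\varepsilon)}/\log n$. In Parts 1 and 2 we have used $\pi=1$.

*A family for Parts 3 and 4.* Let $b\ge1$ be an integer with $m\le bN$, and use $bN$ cells. Let $J=(J_1,\dots,J_N)$ range over the tuples of distinct cells, and put

$$z_{\omega,J}=\big((p+1)b\big)^{1/p}\sum_{i=1}^N(1+\omega_i)^{1/p}\Lambda_{J_i}.$$

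Since $\int\Lambda_i^p=1/((p+1)bN)$, we have $h=1/N$. Moreover $\|z_{\omega,J}\|_\infty^p\le(2p+2)b$, and the $\eta$-Hölder constant is at most

$$L=\big((2p+2)b\big)^{1/p}(2bN)^\eta.$$

Give the rule more information: an evaluation reveals whether its cell is one of the $J_i$, and if so it reveals $i$ and $\omega_i$. A record of answers that misses at least one $J_i$ has the same probability under both parities. Inspecting new cells amounts to sampling without replacement. So $\Delta$ is at most the probability of finding all the $J_i$, and

$$\Delta\le\binom mN\Big/\binom{bN}N\le\Big(\frac m{bN}\Big)^N.\tag{22}$$

*Part 3.* Take $b=\lfloor K_n/(2p+2)\rfloor$, $\pi=k^{-1/2+\varepsilon/2}$ and $N=\lfloor c_1\log k\rfloor$. Choose $c_1>0$ so small that $c_0^N\ge k^{-\varepsilon/4}$.

If $m\le cK_n\log k$, then $m/(bN)\le8(p+1)c/c_1$. For $c$ small enough, (22) gives $\Delta\le n^{-2}$. Both laws satisfy $\|Y\|_\infty^p\le K_n\|Y\|_p^p$, and $d\ge k^{-1/2+\varepsilon/8}$.

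Both laws also satisfy $\mathbb P(X>x)\ge(2\max(x,3))^{-\alpha}$. By Property 3, the conditional probability of a nonconstant path is at most $C\pi\le k^{-1/2+\varepsilon}$.

*Part 4.* Since $\theta<\theta_*$, we can choose $1/\alpha$ so close to $\gamma_2$ that

$$3\delta:=\tfrac12-\alpha\theta(\eta+1/p)>0.$$

Take $b=\lceil k^\theta\rceil$, $\pi=(2L)^{-\alpha}$ and $N=\lfloor c_1\log k\rfloor$, with $c_1$ so small that $c_0^N\ge k^{-\delta}$. By (22), $\Delta\le N^{-N}=o(1/n)$.

A nonconstant path has $V\le LX$. Property 3 therefore gives

$$\mathbb P(V>v)\le\min(1,v^{-\alpha})\le v^{-1/\gamma}$$

under both laws, so they belong to the class. Finally, $\pi\ge c\,k^{-1/2+3\delta}(\log k)^{-\alpha\eta}$, and hence $d\ge k^{-1/2+\delta}$. $\square$
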